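\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A One-Sided Regret Proof for Online Learning from Strategic Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fine-tuning a large language model (LLM) from human feedback requires aggregating the reports of labelers who may lie to gain influence. Hao and Duan showed that a linear reweighing rule is truthful and has regret at most $3\sqrt{T\ln N/2}$ for $N$ labelers and $T$ time slots. Their proof, like the shorter classical analysis of the same rule, bounds the total weight from above and the best labeler's weight from below, and the lower bound needs a second-order estimate of the logarithm. We remove this half of the argument by measuring all weights in units of the best labeler's weight. The full theorem, including its step-size and constant, then follows from one chain of inequalities that uses only convexity of the square and $1+x\le e^x$. We also prove the truthfulness on which the theorem depends.
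\end{abstract}

\section{Introduction}\label{S1}

Reinforcement learning from human feedback aligns an LLM with the preferences that human labelers express between pairs of responses (e.g., \cite{christiano,ouyang}). When this feedback is collected repeatedly, a labeler may distort his reports to obtain more influence later. Hao and Duan (2024) in \cite{hao} model this as a dynamic Bayesian game. Their mechanism multiplies each labeler's weight by $1-\alpha\ell$ in every time slot, where $\ell$ is his mean square error and $\alpha$ is a step-size. Their main theorem gives regret $\mathcal{O}(T^{1/2})$ against the most accurate labeler's true preferences. They extend the model and the guarantee to mobile crowdsourcing in \cite{hao2}.

The mechanism is elementary, yet its analysis in \cite{hao} calls on both Hoeffding's lemma and a quadratic bound for the logarithm. This suggests a first question:
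\begin{itemize}
\item \textit{Q1. How much of this proof can already be removed by known arguments?}
\end{itemize}

In the online learning literature, the same update is the Prod rule of Cesa-Bianchi \textit{et al.} (2007) in \cite{cms} and the multiplicative weights rule of Arora \textit{et al.} (2012) in \cite{ahk}. Neither analysis needs Hoeffding's lemma. Roughgarden and Schrijvers (2017) in \cite{rs} observe that the rule is incentive compatible in each round under the square loss. Combining \cite{cms} with this observation gives the shortest earlier proof we know. It still estimates two weights separately, one of them to second order. Freeman \textit{et al.} (2020) in \cite{freeman} shorten the argument for a different, self-normalizing update by following only the best expert's share, but they also keep the second-order estimate.

No such estimate is needed when some expert never errs, as in the halving argument (e.g., \cite{lw}), because that expert's weight never moves. Even-Dar \textit{et al.} (2008) in \cite{evendar} and Sani \textit{et al.} (2014) in \cite{sani} obtain this effect by changing the algorithm so that a baseline chosen in advance has constant weight. Here the mechanism is given, and the best labeler is both fallible and unknown. This leads to a second question:
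\begin{itemize}
\item \textit{Q2. Can the perfect-expert argument prove the whole theorem for the unchanged mechanism?}
\end{itemize}

We show that it can. Dividing all weights by the best labeler's weight does not affect the aggregation, and it turns the update into the same update for shifted losses under which he is perfect. Only an upper bound on the total weight remains to be proved. The constant-weight baseline and the tracking of one expert's share are ideas from the works above, and regret bounds of the resulting form are classical. Our contribution is the shorter derivation, which invokes no result from those works.

\section{System Model and Problem Formulation}\label{S2}

We recall the model and mechanism of \cite{hao} in lighter notation, and then state the two properties to be proved.

\subsection{System Model of Online Feedback Aggregation}

There are $N\ge2$ labelers and $T$ time slots. We write $[n]=\{1,\dots,n\}$. Each slot $t\in[T]$ has three stages.

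\textit{Stage I. Preference Feedback}: The system presents $m_t\ge1$ prompts, each with two responses. For prompt $j$, labeler $i$ has a private preference $P_{ij}^t\in[0,1]$ for the first response and reports some $\hat P_{ij}^t\in[0,1]$.

\textit{Stage II. Feedback Aggregation}: Using weights $w_i^t$, with $w_i^1=1$, the system forms
\begin{equation}\label{agg}
A_j^t=\frac{\sum_{i=1}^N w_i^t\hat P_{ij}^t}{\sum_{i=1}^N w_i^t}.
\end{equation}
It trains the LLM on these values. The training step does not enter the analysis.

\textit{Stage III. Weight Update}: Outcomes $p_j^t\in\{0,1\}$ are revealed. Labeler $i$ and the system have the respective losses
\begin{equation*}
\ell_i^t=\frac1{m_t}\sum_{j=1}^{m_t}(\hat P_{ij}^t-p_j^t)^2,\quad
L_t=\frac1{m_t}\sum_{j=1}^{m_t}(A_j^t-p_j^t)^2,
\end{equation*}
both in $[0,1]$.

\begin{definition}[Online Weighted Aggregation Mechanism \cite{hao}]\label{mech}
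For a step-size $\alpha\in(0,1)$, the mechanism $\mathcal M$ aggregates by \eqref{agg} and sets
\begin{equation}\label{upd}
w_i^{t+1}=w_i^t(1-\alpha\ell_i^t).
\end{equation}
\end{definition}

The condition $\alpha<1$ keeps all weights positive. For the analysis, we also define $w_i^{T+1}$ by \eqref{upd}. The regret compares the system with the best labeler's \emph{true} preferences:
\begin{equation}\label{reg}
R_{\mathcal M}(T)=\sum_{t=1}^T L_t-\min_{i\in[N]}\sum_{t=1}^T\frac1{m_t}\sum_{j=1}^{m_t}(P_{ij}^t-p_j^t)^2.
\end{equation}

\subsection{Dynamic Bayesian Game Formulation}

Labeler $i$ maximizes $\mathbb E_i[\sum_{t=1}^T w_i^t]$, the expected cumulative weight under his own belief. His strategy may be randomized and may depend on the history. Let $\mathcal F_t$ denote everything that precedes the outcomes of slot $t$, including that slot's reports. His belief is that, given $\mathcal F_t$, each $p_j^t$ is Bernoulli with mean $P_{ij}^t$.

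As in \cite[Definition~1]{hao}, strategies are compared on the same prompts and preferences. Thus $m_t$ and $P_{ij}^t$ are arbitrary but do not react to the reports. If a labeler's preferences are drawn in each slot independently of the past, we condition on his draws.

\begin{definition}[Truthfulness]
A mechanism is truthful if always reporting $\hat P_{ij}^t=P_{ij}^t$ maximizes each labeler's expected cumulative weight, whatever the others do.
\end{definition}

\begin{definition}[Efficiency]\label{eff}
A truthful mechanism is efficient if, under truthful play, $\sup R_{\mathcal M}(T)/T\to0$ as $T\to\infty$. The supremum is over all preferences and outcomes.\footnote{The zero limit in \cite{hao} has to be read in this worst-case sense, since regret can be negative. Take two labelers with constant preferences $0$ and $1$, and two prompts with opposite outcomes in every slot. Then $R_{\mathcal M}(T)=-T/4$. The supremum is nonnegative because identical labelers give zero regret.}
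\end{definition}

\section{Two Benchmark Proofs: The Original Analysis and the Prod Analysis}\label{S3}

This section describes two existing proofs for comparison, and our proof relies on neither. Both use truthfulness and convexity of the square to reduce the theorem to a bound on the weighted mean loss. Let $k$ be a best labeler in \eqref{reg}, and put $W_t=\sum_i w_i^t$ and $\bar\ell_t=\sum_i w_i^t\ell_i^t/W_t$.

\subsection{Benchmark 1: The Original Analysis}

For $\alpha<1/2$, the proof in \cite{hao} establishes
\begin{align}
\ln\frac{W_{T+1}}{N}&\le-\alpha\sum_{t=1}^T\bar\ell_t+\frac{\alpha^2T}{8},\label{up}\\
\ln w_k^{T+1}&\ge-\alpha\sum_{t=1}^T\ell_k^t-\alpha^2T,\label{low}
\end{align}
and joins the two through $W_{T+1}\ge w_k^{T+1}$. Bound \eqref{up} comes from $1+x\le e^x$ and Hoeffding's lemma. Bound \eqref{low} comes from
\begin{equation}\label{second}
\ln(1-x)\ge-x-x^2,\qquad x\le1/2.
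\end{equation}
The result is $R_{\mathcal M}(T)\le 9\alpha T/8+(\ln N)/\alpha$.

\subsection{Benchmark 2: The Prod Analysis}

The proof of \cite[Lemma~2]{cms} uses the identity $W_{t+1}=W_t(1-\alpha\bar\ell_t)$. This gives \eqref{up} without Hoeffding's lemma and without its last term, so $R_{\mathcal M}(T)\le\alpha T+(\ln N)/\alpha$ for $\alpha\le1/2$. The second estimate \eqref{low} remains, together with \eqref{second}, which is proved by calculus in \cite[Lemma~1]{cms}. The variant in \cite{ahk} first applies $(1-\alpha)^x\le1-\alpha x$ for $x\in[0,1]$ and then uses \eqref{second} at $x=\alpha$.

This answers Q1: known arguments remove Hoeffding's lemma, but retain the lower estimate and its auxiliary inequality.

\section{Online Weighted Aggregation Mechanism: New Analysis and Comparison}\label{S4}

We first give the results and the idea of the proof, and then compare it with the benchmarks. Complete proofs are in the Appendix.

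\subsection{Theoretical Analysis}

Because \eqref{reg} refers to true preferences, we begin with truthfulness. This is \cite[Proposition~2]{hao}, and its one-slot version is due to \cite{rs}.

\begin{proposition}\label{truth}
The mechanism in Definition~\ref{mech} is truthful. Moreover, misreporting with positive probability in any slot $t<T$ strictly lowers a labeler's expected cumulative weight.
\end{proposition}

The reports in slot $T$ affect nobody's utility, and as in \cite{hao} we take them to be truthful. Any other choice changes only $L_T$, and hence changes the regret by at most $1$.

The next statement contains \cite[Theorem~1]{hao} and the explicit bound obtained in its proof.

\begin{theorem}\label{main}
For every $\alpha\in(0,1)$ and all preferences and outcomes, the mechanism in Definition~\ref{mech} satisfies, under truthful play,
\begin{equation}\label{bound}
R_{\mathcal M}(T)\le\alpha T+\frac{\ln N}{\alpha}.
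\end{equation}
In particular, the step-size $\alpha=\frac23\sqrt{2\ln N/T}$, which lies in $(0,1)$ whenever $T>\frac89\ln N$, gives
\begin{equation*}
R_{\mathcal M}(T)\le3\sqrt{\frac{T\ln N}{2}}=\mathcal O(T^{1/2}),
\end{equation*}
and the mechanism is efficient.
\end{theorem}

The idea is visible in the relative weights $v_i^t=w_i^t/w_k^t$. They yield the same aggregate in \eqref{agg}, and they obey
\begin{equation*}
v_i^{t+1}=v_i^t\Big(1-\alpha\,\frac{\ell_i^t-\ell_k^t}{1-\alpha\ell_k^t}\Big).
\end{equation*}
This is the rule \eqref{upd} for signed losses under which labeler $k$ always loses zero. His relative weight stays at $1$, so there is nothing to estimate from below. The total relative weight starts at $N$ and can never fall under $1$, which limits how much more than $k$ the system can lose. The denominator lies in $[1-\alpha,1]$, and this alone produces the term $\alpha T$. The system never computes $v_i^t$, so it does not need to know $k$.

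\subsection{Comparison with the Benchmarks}

Table~\ref{tab} lists what each proof uses beyond truthfulness.

\begin{table}[h]
\caption{Ingredients of the three proofs}\label{tab}
\centering
\begin{tabular}{lccc}
\hline
 & Bench.~1 & Bench.~2 & Here\\
\hline
Convexity of the square & yes & yes & yes\\
$1+x\le e^x$ & yes & yes & yes\\
Hoeffding's lemma & yes & no & no\\
Second-order bound \eqref{second} & yes & yes & no\\
Separate weight estimates & 2 & 2 & 1\\
Step-sizes covered & $\alpha<\frac12$ & $\alpha\le\frac12$ & $\alpha<1$\\
\hline
\end{tabular}
\end{table}

The new proof uses a strict subset of the ingredients of either benchmark, and nothing replaces the lemmas that are dropped. One could instead modify Benchmark~2 by exchanging \eqref{second} for the standard bound $\ln(1-x)\ge-x/(1-x)$, which is used for Prod in \cite{orseau}. That also leads to \eqref{bound}, but it still linearizes the two weights separately and in opposite directions. Taking their ratio first requires one linearization. The gain over Benchmark~2 is therefore in the length and prerequisites of an already short argument, while the bound \eqref{bound} is the same.

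\section{Conclusion}

We have reproved the main theorem of \cite{hao} for the same mechanism, step-size and constant. In units of the best labeler's weight, the perfect-expert argument applies directly, and neither Hoeffding's lemma nor a second-order estimate of the logarithm is needed.

\onecolumn
\appendix

\subsection{Proof of Proposition~\ref{truth}}

Fix labeler $i$ and any strategies for all labelers. His Bernoulli belief gives
\begin{equation*}
\mathbb E_i\big[(\hat P_{ij}^t-p_j^t)^2\mid\mathcal F_t\big]=(\hat P_{ij}^t-P_{ij}^t)^2+P_{ij}^t(1-P_{ij}^t).
\end{equation*}
Put $c_t=1-\frac{\alpha}{m_t}\sum_jP_{ij}^t(1-P_{ij}^t)$, a positive number that depends on no report. Since $w_i^t$ is positive and determined by $\mathcal F_t$, the update \eqref{upd} yields $\mathbb E_i[w_i^{t+1}]\le c_t\,\mathbb E_i[w_i^t]$. Equality holds exactly when his reports in slot $t$ are almost surely truthful. By induction, $\mathbb E_i[w_i^{t+1}]\le c_1\cdots c_t$, with equality exactly when this is so in all of the slots $1,\dots,t$. Summing over $t\le T-1$ proves both claims. The same induction can be started after any history, with the current weight in place of $w_i^1=1$. \hfill$\blacksquare$

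\subsection{Proof of Theorem~\ref{main}}

Let $k$ attain the minimum in \eqref{reg}. The reports are truthful, as Proposition~\ref{truth} justifies, so $R_{\mathcal M}(T)=\sum_t(L_t-\ell_k^t)$. Set
\begin{equation*}
Z_t=\sum_{i=1}^N\frac{w_i^t}{w_k^t},\qquad\text{so that}\qquad Z_1=N,\quad Z_{T+1}\ge1.
\end{equation*}
Convexity of the square, applied to each prompt, gives $\sum_iw_i^t\ell_i^t\ge L_t\sum_iw_i^t$. Hence, by \eqref{upd},
\begin{equation*}
\frac{Z_{t+1}}{Z_t}
\;\le\;\frac{1-\alpha L_t}{1-\alpha\ell_k^t}
\;=\;1-\frac{\alpha L_t}{1-\alpha\ell_k^t}+\frac{\alpha\ell_k^t}{1-\alpha\ell_k^t}
\;\le\;\exp\Big(-\alpha L_t+\frac{\alpha\ell_k^t}{1-\alpha}\Big),
\end{equation*}
where the last step uses $1-\alpha\le1-\alpha\ell_k^t\le1$ and $1+x\le e^x$. The product of the left sides over $t\in[T]$ is at least $1/N$, so
\begin{equation*}
\sum_{t=1}^TL_t-\frac1{1-\alpha}\sum_{t=1}^T\ell_k^t\le\frac{\ln N}{\alpha}.
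\end{equation*}
Multiplying by $1-\alpha$ and using $L_t\le1$ gives \eqref{bound}:
\begin{equation*}
R_{\mathcal M}(T)\le\alpha\sum_{t=1}^TL_t+(1-\alpha)\frac{\ln N}{\alpha}\le\alpha T+\frac{\ln N}{\alpha}.
\end{equation*}
For $\alpha=\frac23\sqrt{2\ln N/T}$ we have $(\ln N)/\alpha=\frac98\alpha T$, so the right side equals $\frac{17}8\alpha T\le\frac94\alpha T=3\sqrt{T\ln N/2}$. Dividing by $T$ proves efficiency. \hfill$\blacksquare$

\end{document}
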